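\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1in]{geometry}

\title{Computational complexity exponents of the exact discrete Radon transform in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\SUM}{\mathrm{SUM}}
\newcommand{\POS}{\mathrm{POS}}
\newcommand{\SUB}{\mathrm{SUB}}

\begin{document}

\maketitle

\begin{abstract}
The classical Hough transform sums a $d$-dimensional image of side $n$ over $\Theta(n^d)$ exactly rounded hyperplanes. For fixed $d\geqslant3$ and large $n$, its complexity is shown to lie between $n^{d+2-\eps_d}$ and $O(n^{d+2})$ when only additions are allowed, and between $n^{d+3/2-\eps_d}$ and $n^{d+3/2+o(1)}$ for the boolean $\vee$ operation, where $\eps_d=O(d^{-1/4})$. Both exponents are thus determined up to a term that vanishes as the dimension grows. With subtraction, $n^{d+1+o(1)}$ operations suffice, so the three models are polynomially separated in every sufficiently large dimension. The lower bound for additions remains true if multiplication by positive constants is allowed. A weaker lower bound, still exceeding the image size by a power of $n$, holds for every $d\geqslant3$. For $d=3$ the additive complexity lies between $n^{13/4-o(1)}$ and $O(n^4)$.
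\end{abstract}

\section{Introduction}

The Radon transform assigns to each hyperplane of $\R^d$ the integral of a function over it. Its most direct discretization, the classical Hough transform, replaces a hyperplane by the nearest voxels of an image $f$ of side $n$:
\begin{equation}\label{hough}
(a,b)\mapsto\sum_{x\in\{0,\dots,n-1\}^{d-1}} f\Bigl(x,\;b+\Bigl\lfloor\frac{a\cdot x}{n-1}+\frac12\Bigr\rfloor\Bigr),
\qquad a\in\{0,\dots,n-1\}^{d-1},\quad b\in\Z .
\end{equation}
Here $f$ is zero outside the image, and the remaining directions are obtained by permuting and reflecting the axes. Such sums are used in tomography and for detecting lines and planes. The transform has $\Theta(n^d)$ inputs and outputs, while direct summation takes $\Theta(n^{2d-1})$ additions.

If the patterns may be distorted, almost linear complexity is possible. The fast Hough transform~\cite{gotz,brady} takes $O(n^2\log n)$ additions in the plane and extends to three dimensions~\cite{marichal}. Bounded distortion in the plane costs $O(n^2\log^3n)$~\cite{superpixel}. The exact transform is less well understood. Khanipov~\cite{khanipov} proved an $\Omega(n^2\log n)$ lower bound for $d=2$ by passing from additions to the boolean $\vee$ operation. He asked for better lower bounds, for subcubic algorithms, and whether subtraction changes the complexity. The planar upper bound was then lowered to $O(n^3/\log n)$~\cite{ensemble} and to $O(n^{8/3})$~\cite{asd2}. For $d\geqslant3$ we know of no published lower bound that exceeds the image size by a power of $n$.

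In this paper we answer the same questions in high dimensions, with exponents that match as $d\to\infty$. For fixed $d\geqslant3$ and all large $n$, the number of operations needed for~(\ref{hough}) obeys the following bounds, where $C$ is an absolute constant.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
operations & lower bound & upper bound\\ \hline
$+$, with or without positive constant factors & $n^{d+2-Cd^{-1/4}}$ & $O(n^{d+2})$\\
$\vee$ & $n^{d+3/2-Cd^{-1/4}}$ & $n^{d+3/2+o(1)}$\\
$+$ and $-$ & & $n^{d+1+o(1)}$
\end{tabular}
\end{center}

\noindent Thus in large dimension, summing over one coordinate at a time is nearly optimal for additions, subtraction saves at least a factor of almost $n$, and passing to $\vee$ loses a factor of about $\sqrt n$. The constant $C$ is large, so these lower bounds say nothing about small $d$. We complement them with the bound $n^{d+1/2-1/(2d-2)-o(1)}$, valid for every $d\geqslant3$. The planar case is not improved here.

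The main difficulty is the first lower bound, which needs an argument that fails for $\vee$. Find et al.~\cite{find} separated the two models for specially chosen Kronecker products by a rank argument. Our argument is different. Informally, we follow the voxels which lie exactly on the rounding boundary of a pattern. A circuit can handle them cheaply only by mixing them with interior voxels, and it has to do so again for each new group of coordinates. With additions the resulting dilutions multiply, and their product is limited because about $1/n$ of a pattern lies on its boundary. When there are many coordinates, some group must be processed with almost no mixing.

We borrow the following ideas. Cutting paths at a threshold is the standard method for boolean sums (see~\cite{CLB}). Counting points near the boundary of a range is familiar from halfspace range searching~\cite{bcp,amx}, where idempotent and integral semigroups also obey different bounds. We also use Minty's parametrization of monotone sets~\cite{minty} and the count of rational flags of bounded height~\cite{fmt,thunder}.

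Section~\ref{patterns} defines the patterns and the circuit models, and section~\ref{networks} proves the upper bounds. Section~\ref{frames} describes the intersections of patterns and gives the bound for all $d\geqslant3$. Sections~\ref{boolean} and~\ref{additive} contain the two main lower bounds, and section~\ref{conclusion} lists the remaining questions.

\section{Hyperplane patterns and complexity}\label{patterns}

Throughout, $d\geqslant3$ is fixed, $k=d-1$, $q=n-1$, $[n]=\{0,\dots,n-1\}$, and $n$ is large in terms of $d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending only on $d$. For a vector $w$, $|w|$ is its maximum norm.

A {\slshape voxel} is a pair $p=(x,y)\in[n]^k\times[n]$, and a {\slshape hyperplane} is a pair $l=(a,b)\in[n]^k\times\Z$ with {\slshape slope} $a$. The {\slshape pattern} summed in~(\ref{hough}) is
$$
T_l=\{p\mid 0\leqslant r(p,l)<q\},\qquad\text{where}\quad r(p,l)=a\cdot x+\lfloor q/2\rfloor+q(b-y).
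$$
Let $\Rn$ be the family of non-empty patterns. Every voxel lies in one pattern of each slope, so $\sum_l|T_l|=n^{2k+1}$.

We use the circuit model of~\cite{khanipov,CLB}. A {\slshape circuit} is a directed acyclic multigraph with an input for every voxel and an output of zero fanout for every $l$ with $T_l\ne\varnothing$. Its {\slshape size} is the number of edges. Edges carry weights, and every non-input node computes the weighted sum of its predecessors. Counting binary operations instead of edges, or merging the outputs of equal patterns, changes the complexities below only by a constant factor.

\begin{definition}
$\SUM(\Rn)$, $\POS(\Rn)$ and $\SUB(\Rn)$ are the minimal sizes of circuits computing~(\ref{hough}) whose weights are equal to $1$, are positive reals, and are equal to $\pm1$, respectively. $\OR(\Rn)$ is the minimal size of a circuit in which $p$ is joined to $l$ by a path exactly when $p\in T_l$.
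\end{definition}

Clearly $n^d\leqslant\OR(\Rn)\leqslant\POS(\Rn)\leqslant\SUM(\Rn)$.

\begin{definition}
A contact is a pair $(p,l)$ with $r(p,l)=0$. A rectangle is a non-empty product $P\times Q$ of a set of voxels and a set of hyperplanes such that $p\in T_l$ for all $p\in P$, $l\in Q$.
\end{definition}

We assume that every node lies on a path from an input to an output. For a node $g$, let $P_g$ be the set of inputs from which it is reachable and $Q_g$ the set of outputs reachable from it. In the OR, POS and SUM models, each node $g$ defines a rectangle $P_g\times Q_g$, and each edge $t\to h$ defines a rectangle $P_t\times Q_h$.

\begin{proposition}\label{many}
There are $\gtrsim n^{2k}$ contacts.
\end{proposition}
\begin{proof}
At least half of all $x\in[q]^k$ satisfy $\gcd(x_1,\dots,x_k,q)=1$. For each of them, $q$ divides $a\cdot x+\lfloor q/2\rfloor$ for $q^{k-1}$ slopes $a\in[q]^k$. Every such pair $(x,a)$ gives $n$ contacts, one for each $y$.
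\end{proof}

For $p=(x,y)$, $p'=(x',y')$, $l=(a,b)$ and $l'=(a',b')$ we have
\begin{equation}\label{cross}
r(p,l')+r(p',l)-r(p,l)-r(p',l')=-(a-a')\cdot(x-x').
\end{equation}
Together with the inequalities $0\leqslant r<q$ this gives

\begin{proposition}\label{monotone}
Within a rectangle, a voxel is determined by $x$, a hyperplane is determined by $a$, and $|(a-a')\cdot(x-x')|\leqslant2n$. Any two contacts $(p,l)$, $(p',l')$ of a rectangle satisfy $(a-a')\cdot(x-x')\leqslant0$. In the case of equality, $(p,l')$ and $(p',l)$ are contacts too.\qed
\end{proposition}

\section{Delay networks}\label{networks}

The general upper bounds process one coordinate at a time and keep the height with precision $1/q$. The following notion describes the treatment of one coordinate.

\begin{definition}
A delay network of order $M$ and excess $\Delta$ is a directed acyclic graph with sources $x\in[M]$, sinks $a\in[M]$ and integer delays on the edges, such that every path from $x$ to $a$ has total delay in $[ax,ax+\Delta]$ and some such path has delay exactly $ax$.
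\end{definition}

The second part of the next lemma lets several subproblems share one subnetwork, with a quadratic penalty for changing the subproblem. A similar device is used for parametric shortest paths~\cite{carstensen,ms}.

\begin{lemma}\label{compose}
Given a network of order $M$ and excess $\Delta$ with $S$ edges, and an integer $B\geqslant2$, there are networks of order $BM$
\begin{enumerate}
\item with excess $\Delta$ and $B^2S+2B^2M$ edges,
\item with excess $\Delta+B^2M^2$ and at most $6BS+2B^2M$ edges.
\end{enumerate}
The new edges have delays $O(B^2M^2)$.
\end{lemma}
\begin{proof}
Write $x=Mx_1+x_0$ and $a=Ma_1+a_0$ with $x_0,a_0\in[M]$. Assign a copy of the given network to each pair $(x_1,a_1)\in[B]^2$. Join the source $x$ to the source $x_0$ of this copy, and the sink $a_0$ of this copy to the sink $a$, with the respective delays
$$
Ma_1x_0+M^2\tbinom{a_1}{2}\qquad\text{and}\qquad Mx_1a_0+M^2a_1x_1-M^2\tbinom{a_1}{2}.
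$$
They add up to $ax-a_0x_0$. If all the copies are distinct, we obtain the first network.

For the second, let two pairs share a copy when they differ by $(j,j)$ with $3\mid j$. At most $6B$ copies are needed. A new path enters a copy by an edge of a pair $(x_1,a_1)$ and leaves it by an edge of $(x_1+j,a_1+j)$, ending at $a=M(a_1+j)+a_0$. The sum of these two delays exceeds $ax-a_0x_0$ by
$$
M^2j(j+1)/2+Mj(a_0-x_0).
$$
For $3\leqslant|j|<B$ this number lies in $[0,B^2M^2]$.
\end{proof}

\begin{theorem}\label{upper}
For fixed $d\geqslant3$,
$$
\SUM(\Rn)\lesssim n^{d+2},\qquad \OR(\Rn)\leqslant n^{d+3/2+o(1)},\qquad \SUB(\Rn)\leqslant n^{d+1+o(1)}.
$$
\end{theorem}
\begin{proof}
Take a network of order $n$ and excess $\Delta$ with $S$ edges, in which all partial paths have delays $O(n^2)$. Chain $k$ layers of $n^{k-1}$ copies each, where layer $i$ replaces the coordinate $x_i$ by $a_i$. Replace each node $t$ by nodes $(t,z)$ with integer $|z|\lesssim n^2$, and each edge $t\to h$ of delay $\delta$ by the edges $(t,z)\to(h,z+\delta)$. This gives $\lesssim n^dS$ edges. Feed the voxel $p=(x,y)$ into the node $(x,\lfloor q/2\rfloor-qy)$. For $l=(a,b)$, it reaches a final node $(a,z)$ only if
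$$
r(p,l)\leqslant z+qb\leqslant r(p,l)+k\Delta,
$$
and it does reach the one with $z+qb=r(p,l)$. Each output will collect at most $q$ final nodes, which takes $\lesssim n^{d+1}$ edges in total.

For SUM, use the complete bipartite network with delays $ax$, and collect the nodes with $0\leqslant z+qb<q$. Here $S=n^2$ and every voxel of $T_l$ is added exactly once.

For OR, put $B=2^{\lceil\sqrt{\log_2n}\rceil}$. Start from a single edge and apply the second part of lemma~\ref{compose} $\ell$ times, where $M=B^\ell$ is maximal subject to $4kM^2\leqslant q$. We get order $M=n^{1/2-o(1)}$, excess $\Delta\leqslant2M^2\leqslant q/(2k)$, and at most $6^\ell BM=Mn^{o(1)}$ edges. The first part of the lemma, with $\lceil n/M\rceil$ in place of $B$, then gives order $n$ with $S=n^{3/2+o(1)}$, after surplus sources and sinks are deleted. Collect the nodes with $q/2\leqslant z+qb<q$. This reaches all voxels with $q/2\leqslant r<q$ and none outside $T_l$.

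To reach the other half of $T_l$, negate all delays of the network, rename each sink $a$ as $n-1-a$, and add $(n-1)x$ to the edges leaving each source $x$. Paths now have delays in $[ax-\Delta,ax]$, with $ax$ attained. Repeat the construction and collect the nodes with $0\leqslant z+qb<q/2$.

For SUB, note that the SUM circuit consists of $kn^{k-1}$ maps $g(a,z)=\sum_xf(x,z-ax)$. By Bluestein's identity $ax=\binom{a+x}2-\binom a2-\binom x2$~\cite{bluestein}, each of them is, after reindexing, a convolution with a fixed $0/1$ array of size $O(n)\times O(n^2)$. This is a multiplication by a fixed $0/1$ polynomial of degree $O(n^3)$. For any $\eta>0$ and a large constant $N_0$, there is a bilinear algorithm over $\Z$ that multiplies polynomials with $N_0$ terms using at most $N_0^{1+\eta}$ products~\cite{ck}. Apply it recursively. As one factor is fixed, each product is a multiplication by an integer of magnitude $n^{O(1)}$ and costs $O(\log n)$ additions. So each map costs $n^{3+o(1)}$.
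\end{proof}

In three dimensions the additive bound can be improved.

\begin{proposition}\label{three}
For $d=3$, $\SUM(\Rn)=O(n^4)$.
\end{proposition}
\begin{proof}
Fix $a_1$ and $x_2$, and give each of the $n^2$ voxels of this slice the key $a_1x_1-qy$. A pattern with first slope coordinate $a_1$ meets the slice in the voxels whose keys lie in a window of $q$ consecutive integers. As in~\cite{herk}, cut the range of keys into blocks of length $q$ and compute prefix and suffix sums in each block. Every window is a suffix followed by a prefix, so all $O(n^2)$ windows cost $O(n^2)$ additions. Each of the $O(n^3)$ patterns is then a sum of $n$ windows.
\end{proof}

\section{Rectangles and frames}\label{frames}

We now show that every rectangle fits into a box in a suitable integer basis.

\begin{definition}
A norm $N$ on $\R^k$ is admissible for a rectangle $P\times Q$ if
$$
|w|\leqslant N(w)\leqslant kn|w|,\qquad |w\cdot(x-x')|\leqslant N(w),\qquad N(a-a')\leqslant2n
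$$
for all $w\in\R^k$, all $x,x'$ occurring in $P$ and all $a,a'$ occurring in $Q$.
\end{definition}

By proposition~\ref{monotone}, the norm $N_P(w)=\max\bigl(|w|,\,\max_{x,x'}|w\cdot(x-x')|\bigr)$ is always admissible.

\begin{lemma}\label{frame}
For an admissible norm $N$ there are a basis $w_1,\dots,w_k$ of $\Z^k$, with dual basis $v_1,\dots,v_k$, and numbers $1\leqslant L_1\leqslant\dots\leqslant L_k\leqslant n$ such that
$$
N(w_i)\asymp L_i,\qquad |v_i|\lesssim n/L_i,\qquad |v_i\cdot w|\lesssim N(w)/L_i\quad\text{for all }w\in\R^k .
$$
The $i$-th successive minimum of $\Z^k$ with respect to $N$ is $\asymp L_i$.
\end{lemma}
\begin{proof}
By John's theorem, $N$ is within a factor $\sqrt k$ of a Euclidean norm. For that norm take a reduced basis, so that the product of the lengths is $\lesssim$ the covolume~\cite{lll}, and order it by $N(w_i)$. The distance from $w_i$ to the span of the other basis vectors is then $\gtrsim N(w_i)$. Since $w=\sum_i(v_i\cdot w)w_i$, we get $|v_i\cdot w|\lesssim N(w)/N(w_i)$. Coordinate vectors $w$ give $1\leqslant|v_i|\lesssim n/N(w_i)$, so we may put $L_i=\min(n,N(w_i))$. Finally, among any $i$ independent integer vectors there is one with $v_j\cdot w\ne0$ for some $j\geqslant i$, and it has $N(w)\gtrsim L_i$.
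\end{proof}

\begin{definition}
The data of lemma~\ref{frame} form a frame of the rectangle. Its defect is $D=\prod_i\min(L_i,n/L_i)$, and its index $\kappa$ is the number of $i$ with $L_i\leqslant\sqrt n$.
\end{definition}

Following Minty~\cite{minty}, consider the linear map $\xi(x,a)=(w_i\cdot x-v_i\cdot a)_{i=1}^k$. Since $A\cdot X=\sum_i(v_i\cdot A)(w_i\cdot X)$ for any vectors $A,X$,
\begin{equation}\label{minty}
\xi(X,A)=0\ \text{ and }\ A\cdot X\leqslant0\quad\text{imply}\quad X=A=0 .
\end{equation}

\begin{lemma}\label{basic}
A rectangle with a frame satisfies $|P|\lesssim\prod L_i$ and $|Q|\lesssim n^k/\prod L_i$, so $|P||Q|\lesssim n^k$. It contains $\lesssim n^k/D$ contacts.
\end{lemma}
\begin{proof}
The integer coordinate $w_i\cdot x$ varies by $\lesssim L_i$ on $P$, and $v_i\cdot a$ varies by $\lesssim n/L_i$ on $Q$. Hence the values of $\xi$ lie in a box with sides $\lesssim\max(L_i,n/L_i)$, which has $\lesssim n^k/D$ integer points. By~(\ref{minty}) and proposition~\ref{monotone}, $\xi$ is injective on contacts.
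\end{proof}

The inequality $|P||Q|\lesssim n^k$ is the analogue of the self-intersection bound of~\cite{khanipov}. Combining its proof with convexity already gives a polynomial gain.

\begin{theorem}\label{alldim}
For every fixed $d\geqslant3$, $\OR(\Rn)\geqslant n^{d+1/2-1/(2d-2)-o(1)}$.
\end{theorem}
\begin{proof}
Put $R=(q/\log^2q)^{1/k}$. Call $x\in[q]^k$ regular if $\gcd(x_1,\dots,x_k,q)=1$ and the lattice $\Gamma_x=\{w\in\Z^k: q\mid w\cdot x\}$ has no vector with $0<|w|\leqslant R$. A given $w$ lies in $\Gamma_x$ for a fraction $\gcd(w_1,\dots,w_k,q)/q$ of all $x$. These fractions sum to at most $\sum_{e\leqslant R}e(3R/e)^k/q=o(1)$. As in proposition~\ref{many}, there are $\gtrsim n^{2k}$ contacts with regular $x$, and we consider only these.

For regular $x$ the lattice $\Gamma_x$ has covolume $q$, so the vectors of a reduced basis have length $\lesssim\delta:=q/R^{k-1}=n^{1/k+o(1)}$. The slopes in contact with $(x,y)$ lie in a coset of $\Gamma_x$. Comparing volumes, a convex set $K$ of diameter $\lesssim n$ contains $\lesssim(\operatorname{vol}K+n^{k-1}\delta)/q$ of them.

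Consider an edge $t\to h$. The slopes of $Q_h$ lie in a translate $K$ of the ball $\{N_{P_h}\leqslant2n\}$. By lemmas~\ref{frame} and~\ref{basic} it has volume $\lesssim n^k/|P_h|$. For $p=(x,y)\in P_t$, let $K_p$ be the set of $a\in K$ for which $p$ minimizes $a\cdot x-qy$ over $P_t$. These sets are convex and have disjoint interiors, and $K_p$ contains the slopes of all contacts of $p$ in $Q_h$. So the rectangle of the edge contains
$$
\lesssim n^{k-1}/|P_h|+n^{k-2}\delta\,|P_t|
$$
of our contacts. Put $R_0=\sqrt{n/\delta}$. Patterns with at most $R_0$ voxels account for $\lesssim n^{k+1}R_0=o(n^{2k})$ contacts. A path of any other contact has an edge with $|P_t|\leqslant R_0<|P_h|$, and such an edge serves $\lesssim n^{k-1}/R_0$ contacts. The circuit therefore has $\gtrsim n^{k+1}R_0$ edges.
\end{proof}

\section{Boolean circuits}\label{boolean}

In this section and the next we put
$$
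m=\lfloor k^{1/4}\rfloor,\qquad \eps=1/m,\qquad \rho=n^{\eps},\qquad s=\lfloor k/2\rfloor-6m^3 .
$$
We assume that $k$ exceeds a suitable absolute constant, so that in particular $s\geqslant k/3$. For smaller $k$, both main lower bounds follow from $\OR(\Rn)\geqslant n^d$ by enlarging $C$. The constants in exponents $O(\eps)$ are absolute. Factors depending only on $d$ are absorbed into $n^{O(\eps)}$.

\begin{definition}
A rectangle is heavy if it contains at least $n^{k-3}$ contacts. A node or an edge is heavy if its rectangle is. A frame is central if $|\kappa-k/2|\leqslant5m^3$.
\end{definition}

\begin{proposition}\label{profile}
Any frame of a heavy rectangle has $D\lesssim n^3$ and $\bigl|k-\kappa-\log_n|P|\bigr|\leqslant7$. For every integer $j\geqslant1$, we have $L_i\leqslant n^{4/j}$ if $i\leqslant\kappa-j$, and $n/L_i\leqslant n^{4/j}$ if $i\geqslant\kappa+j$.
\end{proposition}
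\begin{proof}
Lemma~\ref{basic} gives $D\lesssim n^3$ and, as $|P||Q|\geqslant n^{k-3}$, also $|P|\lesssim\prod L_i\lesssim n^3|P|$. The product $\prod L_i$ is within a factor $D$ of $n^{k-\kappa}$. The last claim follows from $D\leqslant n^4$ and the ordering of the $L_i$.
\end{proof}

Lemma~\ref{basic} ignores the congruence modulo $q$ which a contact must satisfy. We want to gain two factors of $n$ from it, one for the voxels and one for the slopes. In some bases the congruence degenerates. We show that for most contacts this loss is paid for by the defect.

A sublattice $W\subseteq\Z^k$ is {\slshape primitive} if it is generated by part of a basis of $\Z^k$. Its {\slshape height} $H(W)$ is its Euclidean covolume in its span. The lattice of all integer vectors orthogonal to a primitive $W$ is primitive and has the same height. We use the following special case of a theorem of Franke, Manin and Tschinkel~\cite{fmt}, see also Thunder~\cite{thunder}.

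\begin{theorem}\label{flags}
Let $0<d_1<d_2<k$ and $Y\geqslant1$. The number of pairs of primitive sublattices $W_1\subset W_2\subset\Z^k$ of ranks $d_1,d_2$ with $H(W_1)^{d_2}H(W_2)^{k-d_1}\leqslant Y$ is $\lesssim Y\log(2Y)$.\qed
\end{theorem}

Let $\gamma(W,x)$ be the greatest common divisor of $q$ and all $w\cdot x$ with $w\in W$.

\begin{definition}
A contact is generic if, for all mutually orthogonal primitive sublattices $W,V$ of rank $s$,
$$
\bigl(\gamma(W,x)\,\gamma(V,a)\bigr)^s\leqslant n^2\bigl(H(W)H(V)\bigr)^{k-s}.
$$
\end{definition}

\begin{proposition}\label{generic}
There are $\gtrsim n^{2k}$ generic contacts. For each of them and all $W,V$ as above,
$$
\gamma(W,x)\,\gamma(V,a)\leqslant n^{O(\eps)}H(W)H(V).
$$
\end{proposition}
\begin{proof}
Fix divisors $e,e'$ of $q$. Apply theorem~\ref{flags} to $W\subset V^\perp\cap\Z^k$. It shows that $\lesssim(ee')^sn^{-2}\log n$ pairs $(W,V)$ satisfy $n^2(H(W)H(V))^{k-s}<(ee')^s$. For each pair, primitivity implies that a fraction $\lesssim(ee')^{-s}$ of all $(x,a)$ have $\gamma(W,x)=e$ and $\gamma(V,a)=e'$. Since $q$ has $n^{o(1)}$ divisors, at most $n^{2k-2+o(1)}$ pairs $(x,a)$ violate the definition. They give $o(n^{2k})$ contacts, and proposition~\ref{many} yields the first claim.

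The second claim is trivial if $H(W)H(V)>n^2$. Otherwise it follows from the definition, because $1/s$ and $(k-2s)/s$ are $O(\eps)$.
\end{proof}

\begin{lemma}\label{count}
Let a heavy rectangle $P\times Q$ have an admissible norm $N$ with a central frame, and let $E$ be a set of its generic contacts.
\begin{enumerate}
\item We have $|E|\leqslant n^{k-2+O(\eps)}/D_0$, where $D_0=\prod_{s<i\leqslant k-s}\min(L_i,n/L_i)$.
\item Let $w\in\Z^k\setminus\{0\}$, $N(w)\leqslant\sqrt n$, and let $w\cdot x$ be constant on $P$ and divisible by $q$. Suppose that no three contacts of $E$ have the same voxel and slopes on one line parallel to $w$. Then $|E|\leqslant N(w)\,n^{k-3+O(\eps)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By proposition~\ref{profile}, $L_i\leqslant\rho$ for $i\leqslant s$ and $L_i\geqslant n/\rho$ for $i>k-s$. Let $W$ be generated by the $w_i$ with $i\leqslant s$, and $V$ by the $v_i$ with $i>k-s$. These lattices are primitive and orthogonal, and $H(W)H(V)\lesssim D/D_0$ by Hadamard's inequality.

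We first replace each lattice by a single vector. Let $w'=\sum_{i\leqslant s}\lambda_iw_i$ and $v'=\sum_{i>k-s}\lambda_iv_i$, with independent uniform $\lambda_i\in\{1,\dots,\lceil\rho\rceil\}$. Fix $x$ and a divisor $e>\rho\,\gamma(W,x)$ of $q$. The residues $w_i\cdot x$, $i\leqslant s$, generate a subgroup of $\Z/e\Z$ of order greater than $\rho$. So one of them has order greater than $\rho^{1/k}$, and $e$ divides $w'\cdot x$ with probability at most $2\rho^{-1/k}$. Summing over the $n^{o(1)}$ divisors, we get $\gcd(w'\cdot x,q)\leqslant\rho\,\gamma(W,x)$ with probability $1-o(1)$. The same holds for $v'$ and $a$. By proposition~\ref{generic}, we can fix $w'$ and $v'$ so that at least half of $E$ satisfies
$$
\gcd(w'\cdot x,q)\,\gcd(v'\cdot a,q)\leqslant G,\qquad\text{where } G=n^{O(\eps)}D/D_0 .
$$
Each of $w'\cdot x$ and $v'\cdot a$ takes $\lesssim\rho^2$ values on the rectangle. So both are constant on a subset $E'$ of this half with $|E'|\gtrsim|E|/\rho^4$.

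Consider the tuples $((p,l),\alpha,\beta,\tau)$ with $(p,l)\in E'$ and integers $0\leqslant\alpha,\beta\leqslant n/\rho^2$, $0\leqslant\tau\leqslant n/N(w)$. In the first part of the lemma, take $w=0$ and $\tau=0$ instead. Map each tuple to
$$
\xi(x+\beta v',\;a+\alpha w'+\tau w).
$$
We have $|w_i\cdot\beta v'|\lesssim L_i$ and $|v_i\cdot(\alpha w'+\tau w)|\lesssim n/L_i$ for all $i$. As in lemma~\ref{basic}, there are $\lesssim n^k/D$ images.

Suppose two tuples have the same image, and denote the differences of their entries by $\Delta x,\Delta a,\Delta\alpha,\Delta\beta,\Delta\tau$. Put $X=\Delta x+\Delta\beta\,v'$ and $A=\Delta a+\Delta\alpha\,w'+\Delta\tau\,w$. We have $\Delta x\perp w,w'$, $\Delta a\perp v'$ and $v'\perp w'$. Also $v'\perp w$, since for $i>k-s$ the integer $v_i\cdot w$ has absolute value $\lesssim\rho/\sqrt n$. Hence $A\cdot X=\Delta a\cdot\Delta x\leqslant0$, and~(\ref{minty}) gives $X=A=0$.

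In particular $\Delta a\cdot\Delta x=0$, so both cross pairs are contacts by proposition~\ref{monotone}. Thus $q$ divides $\Delta a\cdot x$ and $a\cdot\Delta x$. As $q\mid w\cdot x$, this means
$$
\Delta\alpha\,(w'\cdot x)\equiv\Delta\beta\,(v'\cdot a)\equiv0\pmod q .
$$
So at most $G$ pairs $(\alpha,\beta)$ occur among the tuples with a given image. By $X=A=0$, such a pair determines $x$, and determines $a$ up to a multiple of $w$. This leaves at most two contacts, and each of them determines $\tau$.

The number of tuples is therefore $\lesssim Gn^k/D=n^{k+O(\eps)}/D_0$. On the other hand, it is at least $|E'|n^2/\rho^4$ in the first part and at least $|E'|n^3/(\rho^4N(w))$ in the second.
\end{proof}

\begin{theorem}\label{orbound}
There is an absolute constant $C$ such that $\OR(\Rn)\geqslant n^{d+3/2-Cd^{-1/4}}$ for every $d\geqslant3$ and all $n\geqslant n_0(d)$.
\end{theorem}
\begin{proof}
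In a circuit of size $\sigma$, choose one path for each generic contact. At most $\sigma n^{k-3}$ of these paths have an edge which is not heavy. Consider any other path.

Let $\nu(N)$ be the successive minimum of $\Z^k$ of number $i_0=\lfloor k/2\rfloor$ with respect to $N$. At the input, $\nu(N_{P_g})=1$. At the output the rectangle is heavy and $|Q_g|=1$, so $|P_g|\geqslant n^{k-3}$. Proposition~\ref{profile} gives $\kappa\leqslant10$ and $L_{i_0}\geqslant n^{3/4}$ there. Hence the path has an edge $t\to h$ with $\nu(N_{P_t})\leqslant\sqrt n<\nu(N_{P_h})$.

Both norms, and all their convex combinations, are admissible for $P_t\times Q_h$. By continuity one of the combinations has $\nu=\sqrt n$, so its frame has $L_{i_0}\asymp\sqrt n$. At least $|\kappa-i_0|$ of the $L_i$ lie between $L_{i_0}$ and $\sqrt n$, and $D\lesssim n^3$ forces $|\kappa-i_0|\leqslant7$. The frame is thus central, with $D_0\gtrsim\sqrt n$. By lemma~\ref{count}, the edge serves at most $n^{k-5/2+O(\eps)}$ generic contacts. We obtain $n^{2k}\lesssim\sigma n^{k-5/2+O(\eps)}$.
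\end{proof}

\section{Additive circuits}\label{additive}

The second part of lemma~\ref{count} saves a whole factor of $n$, instead of $\sqrt n$. It applies at the moment when the contacts of a pattern spread out of a hyperplane of the following kind.

\begin{definition}
A wall is a set $\{x\in\R^k: w\cdot x=c\}$, where $w\in\Z^k$, $0<|w|\leqslant\rho^2$ and $c\in q\Z$. A voxel $(x,y)$ is said to lie in a subset of $\R^k$ if $x$ does.
\end{definition}

\begin{lemma}\label{leave}
Let $P\times Q$ be a rectangle with $\bigl|\log_n|P|-k/2\bigr|\leqslant4m^3$, and let $\Pi$ be a wall. There are at most $n^{k-3+O(\eps)}$ generic contacts $(p,l)\in P\times Q$ such that $p$ lies in $\Pi$ and $l$ is also in contact with a voxel of $P$ outside $\Pi$.
\end{lemma}
\begin{proof}
Let $P'$ be the set of voxels of $P$ in $\Pi$. We may assume that $P'\times Q$ is heavy. Then $|P'|\geqslant n^{k-3}/|Q|\gtrsim|P|/n^3$, so a frame for $N_{P'}$ is central by proposition~\ref{profile}. The normal $w$ of the wall has $N_{P'}(w)=|w|\leqslant\rho^2$.

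Suppose that three of the contacts in question, $(p,l_1)$, $(p,l_2)$ and $(p,l_3)$, have slopes $a+\tau_iw$ with $\tau_1<\tau_2<\tau_3$. Let $p^*=(x^*,y^*)\in P\setminus P'$ be in contact with $l_2$. By~(\ref{cross}), $r(p^*,l_i)=(\tau_i-\tau_2)\,w\cdot(x^*-x)$. This is negative for $i=1$ or $i=3$, which is impossible in a rectangle. So the second part of lemma~\ref{count} applies.
\end{proof}

\begin{lemma}\label{walls}
Let $P\times Q$ be a heavy rectangle with $|P|\leqslant n^u$, where $u\leqslant k/2+3m^3$ is an integer. There is a family $Z$ of $\lesssim\rho^4$ walls such that, for every voxel of $P$, the intersection of the walls of $Z$ through it has dimension at most $u+2m^2$.
\end{lemma}
\begin{proof}
Take a frame and put $S=\{1,\dots,k-u-7-m^2\}$. By proposition~\ref{profile}, $L_i\leqslant n^{4/m^2}$ for $i\in S$. So for each $m$-element set $J\subseteq S$, the vector $(w_i\cdot x)_{i\in J}$ takes $\lesssim\rho^4$ values on $P$. For each value, the pigeonhole principle gives integers $\lambda_i$, not all zero, with $|\lambda_i|\leqslant q^{1/m}\leqslant\rho$ and $q\mid\sum_{i\in J}\lambda_i\,w_i\cdot x$. The vector $w=\sum_{i\in J}\lambda_iw_i$ has $|w|\leqslant\rho^2$. Include in $Z$ the wall with normal $w$ through the voxels with this value.

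The span of the normals of the walls through a given voxel meets $\operatorname{span}\{w_i\}_{i\in J}$ non-trivially for every $J$. Its codimension in $\operatorname{span}\{w_i\}_{i\in S}$ is therefore less than $m$. The intersection of these walls has dimension less than $k-|S|+m\leqslant u+2m^2$.
\end{proof}

\begin{theorem}\label{sumbound}
There is an absolute constant $C$ such that for every $d\geqslant3$ and all $n\geqslant n_0(d)$,
$$
\SUM(\Rn)\geqslant\POS(\Rn)\geqslant n^{d+2-Cd^{-1/4}}.
$$
\end{theorem}
\begin{proof}
Consider a circuit of size $\sigma$ with positive weights. The weight of a path is the product of the weights of its edges. The paths from $p$ to $l$ have total weight $1$ if $p\in T_l$, and there are none otherwise. So all input-output paths together weigh $n^{2k+1}$. Call a path a {\slshape contact path} if its ends form a generic contact. Contact paths have total weight $\Omega\gtrsim n^{2k}$.

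\medskip\noindent{\slshape Step 1: the backward walk.}
Let $M_g$ be the value of node $g$ on the all-ones image. Define a random walk which moves from $h$ backwards along an edge $t\to h$ of weight $\lambda$ with probability $\lambda M_t/M_h$, and stops at an input. Fix the part of a path from $g$ to an output, and draw the rest with probability proportional to its weight. The rest is then distributed as the walk started at $g$. For $l\in Q_g$ put
$$
F_g(l)=\{p\in P_g\mid (p,l)\text{ is a generic contact}\},
$$
and let $\mu_g(l)$ be the probability that the walk from $g$ ends in $F_g(l)$. With unit weights, $\mu_g(l)=|F_g(l)|/|P_g|$.

For $j=0,\dots,m$ put $u_j=\lfloor k/2\rfloor+3jm^2$. On a path to $l$, let $g_j$ be the last node with $|P_{g_j}|\leqslant n^{u_j}$, and write $\mu_j=\mu_{g_j}(l)$. The node $g_j$ is the first such node met by the backward walk, so the Markov property applies at it.

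\medskip\noindent{\slshape Step 2: exceptional paths.}
We discard four kinds of contact paths.
\begin{enumerate}
\item Paths with an edge which is not heavy. They weigh at most $\sigma n^{k-3}$.
\item Paths with a node $g$ such that $|F_g(l)|<|P_g|/n^3$. For a given $g$ they weigh at most $|Q_g||P_g|/n^3\lesssim n^{k-3}$, and there are at most $2\sigma$ nodes.
\item Paths with $\mu_m<n^{-2}$. They weigh at most $n^{-2}n^{2k+1}=o(\Omega)$.
\item Paths on which, for some $j$, a node $t$ preceding $g_j$ has $\mu_t(l)<\mu_j/\rho$. Fix $j$ and the part of the path from $g_j$ to $l$, and stop the walk at the first such $t$. The probability of meeting such a node and then ending in a generic contact is at most $\mu_j/\rho$. The whole probability of ending in a generic contact is $\mu_j$. So these paths weigh at most $(m+1)\Omega/\rho=o(\Omega)$.
\end{enumerate}
It suffices to show that the remaining contact paths weigh at most $\sigma n^{k-3+O(\eps)}$.

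\medskip\noindent{\slshape Step 3: a segment with little dilution.}
Take a remaining path from $p$ to $l$. Each of its edges $t\to h$ is heavy, so $|P_t|\geqslant n^{k-3}/|Q_h|\gtrsim|P_h|/n^3$. At the output $|P_l|\geqslant n^{k-3}>n^{u_m}$. It follows that $n^{u_j-3}\lesssim|P_{g_j}|\leqslant n^{u_j}$ for all $j$. In particular, lemma~\ref{leave} applies to every node from $g_0$ to $g_m$.

Since $\mu_0\leqslant1$ and $\mu_m\geqslant n^{-2}=\rho^{-2m}$, there is $j<m$ with $\mu_{j+1}\geqslant\mu_j/\rho^2$. Choose one and write $g=g_j$. As the path is not of the fourth kind,
\begin{equation}\label{quiet}
\mu_g(l)\leqslant\rho^3\mu_t(l)\qquad\text{for every node $t$ of the path from $g$ to $g_{j+1}$.}
\end{equation}

Let $Z_j(g)$ be the family given by lemma~\ref{walls} for the heavy node $g$ and $u=u_j$. It is chosen once for each pair $(j,g)$. Let $\Phi$ be the intersection of its walls through $p$. This affine subspace contains at most $n^{u_j+2m^2}$ points of $[n]^k$. As the path is not of the second kind, $|F_{g_{j+1}}(l)|\gtrsim n^{u_j+3m^2-6}$. So $F_{g_{j+1}}(l)$ does not lie in $\Phi$.

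Suppose that already $F_g(l)$ does not lie in $\Phi$. Then $(p,l)$ is counted by lemma~\ref{leave} for the node $g$ and a wall of $Z_j(g)$. Summing over $j$, $g$ and the walls, such paths weigh at most $\sigma n^{k-3+O(\eps)}$.

Otherwise the path has an edge $t\to h$ between $g$ and $g_{j+1}$ such that $F_t(l)$ lies in $\Phi$ and $F_h(l)$ does not. Then
\begin{equation}\label{escape}
\text{some wall of $Z_j(g)$ contains $F_t(l)$ but not $F_h(l)$.}
\end{equation}
We charge the path to the triple $(j,\,t\to h,\,g)$.

\medskip\noindent{\slshape Step 4: the weight charged to an edge.}
Fix a triple, and let $\mathcal L$ be the set of outputs of the paths charged to it. Every $l\in\mathcal L$ satisfies the inequality in~(\ref{quiet}) and condition~(\ref{escape}). By~(\ref{escape}), each pair $(p',l)$ with $l\in\mathcal L$ and $p'\in F_t(l)$ is counted by lemma~\ref{leave} for the node $h$ and a wall of $Z_j(g)$. This holds whether or not $p'$ belongs to $P_g$. Hence
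$$
\sum_{l\in\mathcal L}|F_t(l)|\leqslant n^{k-3+O(\eps)} .
$$

Let $\omega(l)$ be the total weight of all input-output paths to $l$ through the edge $t\to h$. The contact paths among them weigh $\omega(l)\mu_t(l)$. Since the paths with given ends weigh $1$ in total, $\omega(l)\mu_t(l)\leqslant|F_t(l)|$. Let $\theta(g)$ be the probability that $g$ is the first node with $|P_g|\leqslant n^{u_j}$ on the walk started at $t$, counting $t$ itself. By~(\ref{quiet}), the weight charged to the triple is at most
$$
\sum_{l\in\mathcal L}\omega(l)\,\theta(g)\,\mu_g(l)\;\leqslant\;\rho^3\theta(g)\sum_{l\in\mathcal L}\omega(l)\,\mu_t(l)\;\leqslant\;\theta(g)\,n^{k-3+O(\eps)} .
$$
For fixed $j$ and a fixed edge, $\sum_g\theta(g)\leqslant1$. So all charged paths weigh at most $\sigma n^{k-3+O(\eps)}$.

Altogether $n^{2k}\lesssim\Omega\lesssim\sigma n^{k-3+O(\eps)}$, that is, $\sigma\geqslant n^{d+2-O(\eps)}$.
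\end{proof}

\section{Conclusion}\label{conclusion}

By theorems~\ref{upper}, \ref{orbound} and~\ref{sumbound}, the exponent of $n$ in the cost per voxel of the exact Hough transform tends to $2$ for additions and to $3/2$ for the $\vee$ operation as the dimension grows. With subtraction it is at most $1$. In every sufficiently large fixed dimension, $\SUB(\Rn)$, $\OR(\Rn)$ and $\SUM(\Rn)$ are therefore separated by powers of $n$. By theorem~\ref{alldim}, no dimension $d\geqslant3$ admits subtraction-free circuits of almost linear size.

Several questions remain. We do not know whether the term $Cd^{-1/4}$ can be removed for large fixed $d$. Proposition~\ref{three} shows that it cannot for $d=3$, where the exponent lies between $13/4$ and $4$. The proof of theorem~\ref{sumbound} needs many groups of coordinates, so the smallest dimension in which additions and $\vee$ have different exponents is not determined. Finally, our lower bounds rely on the absence of cancellation, and they leave open whether subtraction allows $n^{d+o(1)}$ operations.

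\end{document}
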